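\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[1]

\begin{document}

\title{A Short Proof of the Linear Memory-Rate Tradeoff of Coded Caching: The $(N,K)=(3,3)$ Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cao and Xu determined, with computer aid, the memory-rate trade-off of \textit{linear} coded caching with three files and three users. We give a short, self-contained proof of their theorem, valid over every finite field. The bounds $10M+6R\geq 15$ and $5M+4R\geq 9$ come from a single dimension count, and their code for $(M,R)=(3/5,3/2)$ is put in a basis where decoding takes a few lines.
\end{abstract}

\section{Introduction}

For the coded caching problem of Maddah-Ali and Niesen \cite{MN} with three files and three users, Cao and Xu \cite{CX} found the exact trade-off of linear schemes. Their converse adds two common information variables to the linear program of Tian \cite{Tian}, and obtains two new bounds as computer-generated combinations of $15$ and $21$ entropy inequalities. Their matching code was found by search and is verified by decoding tables for four demands. The remaining bounds and corner points are taken from earlier papers.

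Two later works are close to ours. Friedman and Tootooni \cite{FT} study the converse through subspaces. They develop a structure theory for triples of subspaces, extend an argument of Tian \cite{Tian} against the point $(2/3,4/3)$, and obtain $6M+5R\geq 11$ for linear schemes, which falls short of the trade-off. Tuninetti \cite{Tun} attains $(3/5,3/2)$ in the more general hotplug model. That placement is ternary, has a common subfile in each file, and is symmetric in the users and, up to signs, in the files.

This paper reproves the whole theorem of \cite{CX} by elementary linear algebra. For the converse, we compare two parts of one file: what a user can extract from its cache given a second file, and what the same or another user can extract given the third. One demand limits the intersection of these parts, and their sum is easy to bound. This yields both bounds of \cite{CX} at once. For the achievability, a change of basis shows that the placement of \cite{CX} is symmetric under all permutations of users and files. Only two nontrivial demands remain, and one of them reduces to a two-file scheme of Chen, Fan and Letaief \cite{CFL}. The older bounds and corner points also receive short proofs, so no result on caching is assumed.

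\section{System Model and Existing Results}
\subsection{System Model}

Fix a finite field $\mathbb{F}$; the binary field corresponds to files made of bits. A server holds three independent files $W_1,W_2,W_3$, also written $A,B,C$, each uniform on $\mathbb{F}^F$. Before the requests are known, User $k\in\{1,2,3\}$ stores a function $Z_k$ of the files. For a demand $D=(d_1,d_2,d_3)\in\{1,2,3\}^3$, the server broadcasts a function $X^D$ of the files. User $k$ must recover $W_{d_k}$ from $(Z_k,X^D)$ without error.

\begin{definition}
A {\em linear $(M,R)$ scheme} is a scheme in which every $Z_k$ consists of at most $MF$ linear combinations of the $3F$ file symbols, and every $X^D$ of at most $RF$ such combinations.
\end{definition}

\begin{definition}
Let $\mathcal{R}_L$ be the closure of the set of pairs $(M,R)$ that admit a linear scheme for all large $F$. The {\em linear memory-rate trade-off} is $R_L^*(M)=\inf\{R:(M,R)\in\mathcal{R}_L\}$.
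\end{definition}

Schemes can be run side by side on disjoint segments of the files, with a bounded remainder sent uncoded. Hence $\mathcal{R}_L$ is convex, and a scheme for one value of $F$ gives a point of $\mathcal{R}_L$.

\subsection{Existing Results}

The bounds
\begin{equation}\label{eq:old}
3M+R\geq 3,\qquad 6M+3R\geq 8,\qquad 2M+3R\geq 5,\qquad M+3R\geq 3
\end{equation}
are known even for nonlinear schemes. The first and last are cut-set bounds \cite{MN}. The other two appear in \cite{Tian}, and the third is also a case of \cite[Theorem 4]{YMA}. Linear schemes are known for $(1/3,2)$ \cite{CFL}, for $(1/2,5/3)$ \cite{GV}, and for $(1,1)$ and $(2,1/3)$ \cite{MN}. The contribution of \cite{CX} is the point $(3/5,3/2)$ and, for linear schemes, the bounds
\begin{equation}\label{eq:new}
10M+6R\geq 15,\qquad 5M+4R\geq 9.
\end{equation}

\section{Main Result}

\begin{theorem}[Cao and Xu \cite{CX}]\label{thm:main}
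For three files and three users, any finite field $\mathbb{F}$, and $0\leq M\leq 3$,
\begin{equation}\label{eq:main}
R^*_L(M)=\max\left\{3-3M,\frac{8-6M}{3},\frac{15-10M}{6},\frac{9-5M}{4},\frac{5-2M}{3},\frac{3-M}{3}\right\}.
\end{equation}
\end{theorem}

The six lines in \eqref{eq:main}, in the order listed, join consecutive points of
\begin{equation}\label{eq:points}
(0,3),\quad (\tfrac13,2),\quad (\tfrac12,\tfrac53),\quad (\tfrac35,\tfrac32),\quad (1,1),\quad (2,\tfrac13),\quad (3,0).
\end{equation}
By convexity, it suffices to prove \eqref{eq:old} and \eqref{eq:new} for linear schemes and to achieve these points. Section~\ref{sec:conv} proves \eqref{eq:new}, and $6M+3R\geq 8$ along the way. Section~\ref{sec:ach} achieves $(3/5,3/2)$. Appendices~\ref{apx:bounds} and~\ref{apx:points} cover the other bounds and points.

\section{Converse}\label{sec:conv}
\subsection{Preliminaries}

Identify each file, cache and message with the span of its linear forms. These are subspaces of $V=A\oplus B\oplus C$. Put $h(S)=\dim(S)/F$, so that $h(V)=3$ and
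\begin{equation}\label{eq:dim}
h(S)+h(T)=h(S+T)+h(S\cap T).
\end{equation}
Once a demand $D$ is fixed, we write $X=X^D$ and let
\[
U_k=Z_k+X
\]
be the space known to User $k$. Decodability gives $W_{d_k}\subseteq U_k$. Otherwise some value of the files would annihilate $U_k$ but not $W_{d_k}$, and User $k$ could not distinguish it from the all-zero value.

Following Tian \cite{Tian}, we may assume that the scheme is \textit{symmetric}: the dimension of a sum of files, caches and messages does not change when users and files are relabeled (see Appendix~\ref{apx:sym}). By \eqref{eq:dim}, the same holds for the intersection of two such sums. All caches then have the same dimension. Decreasing $M$ only strengthens the bounds to be proved, so we also assume $h(Z_k)=M$.

For the demand $(1,2,3)$, define
\begin{equation}\label{eq:par}
\beta=h(Z_1\cap B),\qquad p=h(Z_1+A+B)-2,\qquad q=h(U_1\cap B),\qquad \lambda=h(Z_1\cap U_2).
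\end{equation}
By symmetry, $\beta$ measures the intersection of any cache with any file, and $p$ the projection of any cache on any file. Likewise, under every demand with three distinct requests,
\[
h(U_k\cap W_{d_l})=q,\qquad h(Z_k\cap U_l)=\lambda\qquad (k\neq l).
\]
Since $B\subseteq U_2$ in \eqref{eq:par}, we have $0\leq\beta\leq\lambda$.

\subsection{Outline of proof}

The first lemma says that $p$, $q$ and $\lambda$ cannot be large when memory and rate are small. The second says that they cannot be too small compared with $M$.

\begin{lemma}\label{lem:rate}
A symmetric linear scheme with $h(Z_k)=M$ satisfies
\begin{align}
4M+2R&\geq 5+p+2\lambda,\label{eq:r1}\\
3M+2R&\geq 4+p+q+\lambda,\label{eq:r2}\\
2M+R&\geq 3-p.\label{eq:r3}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:key}
A symmetric linear scheme with $h(Z_k)=M$ satisfies
\begin{equation}\label{eq:key}
2p+3\lambda+\min\{p,q\}\geq 2M.
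\end{equation}
\end{lemma}

Take three times \eqref{eq:r1}, and separately the sum of \eqref{eq:r1} and \eqref{eq:r2}. Applying \eqref{eq:key} to each gives
\begin{align*}
12M+6R&\geq 15+3p+6\lambda\geq 15+2M,\\
7M+4R&\geq 9+2p+q+3\lambda\geq 9+2M.
\end{align*}
These are the bounds \eqref{eq:new}. The sum of \eqref{eq:r1} and \eqref{eq:r3} gives $6M+3R\geq 8$.

\subsection{Proofs of the two lemmas}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rate}]
Take the demand $(1,2,3)$, and let $S=U_1+B$ and $T=Z_1+Z_3+A+B$. Both spaces contain $Z_1+A+B$, and their sum contains $A+B+U_3=V$. Therefore
\begin{equation}\label{eq:ST}
h(S)+h(T)\geq 3+(2+p).
\end{equation}
The space $Z_1+U_2=U_1+U_2$ contains $S$. It also contains $Z_1+Z_2+A+B$, which has the same dimension as $T$ by symmetry. Hence
\begin{equation}\label{eq:max}
\max\{h(S),h(T)\}\leq h(Z_1+U_2)\leq 2M+R-\lambda,
\end{equation}
and \eqref{eq:r1} follows. For \eqref{eq:r2}, bound $h(T)$ as before and use $h(S)=h(U_1)+1-q\leq M+R+1-q$. Finally, $S+Z_3=V$ and $S\supseteq A+B$, so $h(S)+p\geq 3$. With \eqref{eq:max}, this gives \eqref{eq:r3}.
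\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:key}]
For $j\in\{1,3\}$, let
\[
G=B\cap(Z_1+A),\qquad E_j=B\cap(Z_j+C),\qquad Y_j=Z_1\cap(A+E_j).
\]
Thus $G$ is the part of $B$ that User 1 can extract from its cache given $A$, and $E_j$ is the part that User $j$ can extract given $C$. These spaces depend only on the placement, so we are free to estimate them under different demands.

By \eqref{eq:dim} and symmetry,
\[
h(G)=h(E_j)=1+(M+1-\beta)-(2+p)=M-p-\beta.
\]
The projection on $B$ maps $Y_j$ onto $G\cap E_j$ with kernel $Z_1\cap A$, so $h(G\cap E_j)=h(Y_j)-\beta$. Applying \eqref{eq:dim} to $G$ and $E_j$, we get
\begin{equation}\label{eq:count}
2(M-p)=\big[\beta+h(Y_j)\big]+h(G+E_j).
\end{equation}

\textit{The first term.} Let User 2 request $A$, User $j$ request $C$, and the remaining user request $B$. User $j$ knows $Z_j+C$ and the remaining user knows $B$, so $E_j\subseteq U_1\cap U_3$. Take $z=a+b\in Y_j$ with $a\in A$ and $b\in E_j$. Since $b\in U_1$, we can write $b=z'+x$ with $z'\in Z_1$ and $x\in X$. Then
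\[
z'=b-x\in Z_1\cap U_3,\qquad z-z'=a+x\in Z_1\cap U_2.
\]
So $Y_j$ lies in $L=(Z_1\cap U_2)+(Z_1\cap U_3)$, and $h(L)\leq 2\lambda$. When $j=3$, the space $L$ also contains $Z_1\cap C$, which meets $Y_3\subseteq A+B$ only in $0$. When $j=1$, we use $\beta\leq\lambda$ instead. Thus
\begin{equation}\label{eq:first}
\beta+h(Y_1)\leq 3\lambda,\qquad \beta+h(Y_3)\leq 2\lambda.
\end{equation}

\textit{The second term.} Both $G$ and $E_1$ lie in the projection of $Z_1$ on $B$, so $h(G+E_1)\leq p$. For $j=3$, switch to the demand $(1,2,3)$. Now
\[
E_3\subseteq U_2\cap U_3=X+(Z_2\cap U_3),
\]
where the equality holds because $X\subseteq U_3$. Hence $h(E_3)-h(E_3\cap X)=h(E_3+X)-h(X)\leq\lambda$. Both $G$ and $E_3\cap X$ lie in $U_1\cap B$, so $h(G+E_3)\leq q+\lambda$.

Substituting these estimates and \eqref{eq:first} in \eqref{eq:count} gives $2(M-p)\leq 3\lambda+p$ for $j=1$, and $2(M-p)\leq 3\lambda+q$ for $j=3$.
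\end{IEEEproof}

\begin{remark}
The argument was guided by the computer-generated proofs in \cite{CX}. In particular, \eqref{eq:ST} is one of the inequalities listed there, and $q$ is the normalized entropy of their first common information variable. Lemma~\ref{lem:rate} is of Shannon type. Linearity matters in Lemma~\ref{lem:key}, where intersections are used as new variables, as in the linear rank inequalities of \cite{HRSV,DFZ}.
\end{remark}

\section{Achievability}\label{sec:ach}
\subsection{Preliminaries}

If a placement is invariant under relabeling users and files, it suffices to serve the demands $(1,1,1)$, $(1,2,2)$ and $(1,2,3)$. When $R\geq 1$, the first is served by sending $W_1$. For the second we use the following step, which is the two-file scheme of \cite{CFL} for three users.

\begin{lemma}\label{lem:two}
Let $a_k,b_k\in\mathbb{F}^m$, and suppose that User $k$ knows $a_k+b_k$ for $k=1,2,3$. Then a linear message of $4m$ symbols gives $a_1,a_2,a_3$ to User 1, and $b_1,b_2,b_3$ to Users 2 and 3.
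\end{lemma}
\begin{IEEEproof}
Send $b_1$, $a_2$, $a_3$ and $b_2+b_3$. User 1 subtracts $b_1$ to get $a_1$. User $k\in\{2,3\}$ subtracts $a_k$ to get $b_k$, and then obtains the last block from $b_2+b_3$.
\end{IEEEproof}

\subsection{Design of the caches}

Let $F=10$. Describe the file $W_i$ by thirteen symbols
\[
w_i,\qquad x_k^{ij},\quad y_k^{ij}\qquad (j,k\in\{1,2,3\},\ j\neq i),
\]
subject to the three independent relations
\begin{equation}\label{eq:rel}
\sum_{j\neq i}x_k^{ij}=w_i,\qquad k=1,2,3.
\end{equation}
The first superscript is the file to which a symbol belongs. The second is the file with which it is mixed, and the subscript is the user who stores the mixture. User $k$ stores the six symbols
\begin{equation}\label{eq:cache}
Z_k=\big(x_k^{ij}+y_k^{ji}: i\neq j\big).
\end{equation}
So $M=3/5$. Both \eqref{eq:rel} and \eqref{eq:cache} are invariant under relabeling users and files.

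\subsection{Design of the delivery messages}

\textit{The demand $(1,2,3)$.} Send the twelve symbols $x_k^{ik},y_k^{ik}$ with $i\neq k$, and the three symbols
\[
t_i=w_i+y_j^{ki}+y_k^{ji},\qquad \{i,j,k\}=\{1,2,3\}.
\]
Consider User $k$. For each of the two orderings $(i,j)$ of the other indices, it receives $x_i^{ki}$ and $y_i^{ki}$ directly. With cached symbols shown in brackets, it also computes
\begin{align*}
x_k^{ki}&=[x_k^{ki}+y_k^{ik}]-y_k^{ik},\\
y_k^{ki}&=[x_k^{ik}+y_k^{ki}]-x_k^{ik},\\
y_j^{ki}&=t_i-[x_k^{ij}+y_k^{ji}]-x_k^{ik},
\end{align*}
where the last line uses \eqref{eq:rel}. It now has all six $y$-symbols of $W_k$, the symbol $w_k=x_k^{ki}+x_k^{kj}$, and an $x$-symbol of $W_k$ with each subscript. By \eqref{eq:rel}, these determine $W_k$.

\textit{The demand $(1,2,2)$.} Send $w_1,w_2,w_3$. By \eqref{eq:rel}, what remains of $W_1$ and $W_2$ is given by the blocks
\[
a_k=(x_k^{12},\,y_k^{12},\,y_k^{13}),\qquad b_k=(y_k^{21},\,x_k^{21},\,y_k^{23}),\qquad k=1,2,3.
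\]
User $k$ knows $a_k+b_k$: the first two coordinates are cached, and the third equals $[x_k^{31}+y_k^{13}]+[x_k^{32}+y_k^{23}]-w_3$. Lemma~\ref{lem:two} completes the delivery with twelve more symbols.

Both messages have $15$ symbols, so $(3/5,3/2)\in\mathcal{R}_L$.

\begin{remark}
Over the binary field, \eqref{eq:cache} is the placement of \cite{CX} in another basis. In terms of their subfiles $A_1,\dots,A_{10}$,
\[
w_1=A_{10},\quad x_1^{12}=A_2,\quad x_1^{13}=A_2+A_{10},\quad y_1^{12}=A_1+A_3+A_4,\quad y_1^{13}=A_1,
\]
and the other symbols follow from their cyclic shifts of files and users. The simplification lies in this description, which displays the full symmetry and the reduction to Lemma~\ref{lem:two}.
\end{remark}

\appendices
\section{The Symmetry of \cite{Tian}}\label{apx:sym}

View a demand as a map from users to files. A permutation $\sigma$ of the users and a permutation $\tau$ of the files act on the labels by
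\[
Z_k\mapsto Z_{\sigma(k)},\qquad W_i\mapsto W_{\tau(i)},\qquad X^D\mapsto X^{\tau\circ D\circ\sigma^{-1}}.
\]
Let $\tau$ also act on $V$ by permuting the summands, so that $\tau W_i=W_{\tau(i)}$. Given a linear scheme, the caches $\tau^{-1}Z_{\sigma(k)}$ and the messages $\tau^{-1}X^{\tau\circ D\circ\sigma^{-1}}$ form another one, because User $\sigma(k)$ requests $W_{\tau(d_k)}$ under $\tau\circ D\circ\sigma^{-1}$. Run these $36$ schemes on disjoint segments of files of length $36F$. The result is a linear $(M,R)$ scheme. In it, the value of $h$ on any sum of files, caches and messages is the average of the original values over all relabelings of that sum. It is therefore symmetric.

\section{The Remaining Lower Bounds}\label{apx:bounds}

We keep the setting of Section~\ref{sec:conv}. The identities
\[
V=Z_1+Z_2+Z_3+X^{123}=Z_1+X^{111}+X^{222}+X^{333}
\]
give $3M+R\geq 3$ and $M+3R\geq 3$.

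For $2M+3R\geq 5$, let $S=A+X^{112}+X^{113}$, so that $Z_3+S=V$. Exchanging Users 1 and 2 shows that $h(Z_1+S)=h(Z_2+S)$; call this number $s$. By \eqref{eq:dim},
\begin{align*}
h(Z_1+S)+h(Z_2+S)&\geq h(A+Z_1+Z_2)+h(S),\\
h(Z_1+S)+h(A+Z_1+Z_3)&\geq 3+h(A+Z_1),\\
h(S)+h(A+Z_3)&\geq 3+1.
\end{align*}
Adding these and canceling by symmetry gives $3s\geq 7$. The spaces $Z_1+X^{112}$ and $Z_1+X^{113}$ both contain $Z_1+A$, and their sum is $Z_1+S$. Also $3\beta\leq M$, since the intersections of $Z_1$ with the three files are independent. Hence
\[
2(M+R)\geq s+(M+1-\beta)\geq \frac{10}{3}+\frac{2M}{3},
\]
which is $2M+3R\geq 5$.

\section{Linear Schemes for the Remaining Corner Points}\label{apx:points}

The points $(0,3)$ and $(3,0)$ are achieved by sending or storing everything. For the next three points, let $W_i=(W_{i,1},W_{i,2},W_{i,3})$.

\textit{The point $(1/3,2)$ \cite{CFL}.} User $k$ stores $W_{1,k}+W_{2,k}+W_{3,k}$. If at most two files are requested, send them. Otherwise send the six symbols $W_{i,k}$ with $i\neq d_k$. User $k$ receives two symbols of its file and extracts the third from its cache.

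\textit{The point $(1,1)$ \cite{MN}.} User $k$ stores $W_{i,k}$ for all $i$. Send $W_{d_k,l}+W_{d_l,k}$ for $k<l$. User $k$ cancels $W_{d_l,k}$ to get $W_{d_k,l}$ for each $l\neq k$.

\textit{The point $(2,1/3)$ \cite{MN}.} User $k$ stores $W_{i,l}$ for all $i$ and all $l\neq k$. Send $W_{d_1,1}+W_{d_2,2}+W_{d_3,3}$. Each user cancels two terms and gets its missing symbol.

\textit{The point $(1/2,5/3)$ \cite{GV}.} Let $W_i$ consist of six symbols $y_k^{ij}$, with $j\neq i$ and $k\in\{1,2,3\}$. User $k$ stores the three sums $y_k^{ij}+y_k^{ji}$, $i<j$. This placement is invariant under relabeling, and each of the two messages below has ten symbols.

For the demand $(1,2,2)$, apply Lemma~\ref{lem:two} to $a_k=y_k^{12}$ and $b_k=y_k^{21}$, and send the other six symbols of $W_1$ and $W_2$ uncoded.

For the demand $(1,2,3)$, send the six symbols $y_k^{ik}$ with $i\neq k$. For both $i\neq k$, User $k$ receives $y_i^{ki}$ and extracts $y_k^{ki}$ from its cache. It lacks only the two symbols of $W_k$ whose three indices are distinct; call such symbols \textit{residual}. Send the difference of the two residual symbols of each file, and the sum $y_2^{13}+y_3^{21}+y_1^{32}$ of one residual symbol from each file. With $\{i,j,k\}=\{1,2,3\}$, the cached symbol $y_k^{ij}+y_k^{ji}$ is a sum of residual symbols of $W_i$ and $W_j$. Using it and the differences, User $k$ removes $W_i$ and $W_j$ from the transmitted sum. This leaves one residual symbol of $W_k$, and the difference for $W_k$ gives the other.

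All points in \eqref{eq:points} are now achieved, which completes the proof of Theorem~\ref{thm:main}.

\begin{thebibliography}{10}

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Transactions on Information Theory}, vol.~60, no.~5, pp. 2856--2867, 2014.

\bibitem{CX}
D.~Cao and Y.~Xu, ``Characterizing linear memory-rate tradeoff of coded caching: The $(N,K)=(3,3)$ case,'' arXiv:2005.05548, 2020.

\bibitem{Tian}
C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' \emph{Entropy}, vol.~20, no.~8, p. 603, 2018.

\bibitem{FT}
J.~Friedman and A.~Tootooni, ``Coordination and discoordination in linear algebra, linear information theory, and coded caching,'' arXiv:2204.11802, 2022.

\bibitem{Tun}
D.~Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed--Muller codes,'' arXiv:2611.05772, 2026.

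\bibitem{CFL}
Z.~Chen, P.~Fan, and K.~B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Communications}, vol.~10, no.~17, pp. 2315--2318, 2016.

\bibitem{YMA}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' arXiv:1702.04563, 2017.

\bibitem{GV}
J.~G{\'o}mez-Vilardeb{\'o}, ``Fundamental limits of caching: Improved rate-memory tradeoff with coded prefetching,'' \emph{IEEE Transactions on Communications}, vol.~66, no.~10, pp. 4488--4497, 2018.

\bibitem{HRSV}
D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{Journal of Computer and System Sciences}, vol.~60, no.~2, pp. 442--464, 2000.

\bibitem{DFZ}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Linear rank inequalities on five or more variables,'' arXiv:0910.0284, 2009.

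\end{thebibliography}
\end{document}
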